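# Size-Independent Bounds on the Duality Gap of Optimal Power Flow at Normal Operating Points

Claude

*Autonomous unpublished manuscript*

***Abstract*—Lavaei and Low gave conditions under which the semidefinite dual of the optimal power flow (OPF) problem has no duality gap. On meshed AC networks these conditions can fail, and they then say nothing about the size of the gap. This paper bounds the gap for networks of arbitrary size and topology, provided the problem has a *normal* KKT point. Roughly, this means that prices are positive and that lines operate below their transfer limits. Only cycles whose loop gain exceeds an explicit threshold contribute to the bound, and the gap is zero if there is no such cycle. If, in addition, all lines have positive resistance and reactance and no reactive or line limit binds, the gap is at most $\rho^2(\kappa\xi-1)^2/(4\kappa)$ times the value of the line losses. Here $\kappa$ is the spread of the $x/r$ ratios, $\rho$ measures the voltage headroom, and $\xi=1+O(\theta^2)$ for line angles up to $\theta$. A version with price-adjusted angles allows reactive limits to bind. For fixed voltage magnitudes and small angles, the constant is asymptotically optimal: planar networks approach it, and no polynomial-time lower bound improves it unless P = NP. The constant in the zero-gap threshold is also optimal.**

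***Index Terms*—Computational complexity, duality gap, meshed network, optimal power flow, semidefinite programming.**

## I. Introduction

The optimal power flow (OPF) problem asks for the cheapest operating point of a power network under limits on powers and voltages. Even its feasibility version is strongly NP-hard [1], and convex relaxations [2], [3] are the standard source of lower bounds.

Lavaei and Low [4] showed that the duality gap vanishes exactly when the semidefinite programming (SDP) relaxation has a rank-one solution, and that a two-dimensional real null space of the optimal dual matrix suffices. They established zero gap for resistive networks with load over-satisfaction, and for a perturbed problem without reactive constraints on an unspecified open set of admittances. For general AC networks their argument is heuristic, and nonzero gaps were soon found [5].

Exactness has since been proved, under various hypotheses, for radial networks [6]–[9], networks with phase shifters [10], direct-current networks [11], and special cycle structures or sign patterns [7], [12], [13]. See [14], [15] for surveys. Other work starts from a Karush-Kuhn-Tucker (KKT) point. The test in [16] checks that its dual matrix is positive semidefinite, the method in [17] uses it to compute a bound numerically, and [18] derives sign certificates for radial networks. On large meshed benchmarks the gap is usually below one percent [19]. We are not aware of an earlier theorem that bounds it by a fraction of the losses that is independent of size and topology.

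This paper proves such a theorem. All upper bounds assume a KKT point that is normal in the sense of Definition 1.

- Theorem 1 admits every constraint type of [4], with loads met exactly. It attaches a loop gain to each cycle and bounds the gap by a sum over the lines of the cycles with large gain. Zero gap is the case in which there are no such cycles.
- Theorem 2 gives a closed-form bound when those lines are uncongested. If no reactive or line limit binds, its constant depends only on impedances, line angles, and voltage headroom (Corollary 1). For a uniform $x/r$ ratio, it is of fourth order in the largest line angle.
- Theorem 3 shows that, for fixed voltage magnitudes and small angles, this constant is asymptotically optimal for the SDP relaxation. Unless P = NP, it is also optimal among all polynomial-time lower bounds.

Section II formulates the problem, and Section III states the bounds. Section IV specializes them to several classes of networks. Section V gives examples and the tightness theorem, and Section VI concludes. The longer proofs are in the Appendix.

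*Notations:*

- $\mathrm i$: the imaginary unit.
- $\bar c$ and $V^*$: complex conjugate and conjugate transpose.
- $W\succeq0$: $W$ is Hermitian and positive semidefinite.
- $a\sim b$: the ratio $a/b$ tends to one.

Cycles are simple, and a sum over lines counts each line once.

## II. OPF Problem: Formulation and Prices

Consider a connected simple graph with buses $\mathcal N=\{1,\dots,n\}$ and lines $\mathcal L$. Line $(k,l)$ has series impedance $z_{kl}=z_{lk}=r_{kl}+\mathrm ix_{kl}\ne0$ and admittance $y_{kl}=1/z_{kl}$. The shunt admittances $y^s_{kl}$ and $y^s_k$ are arbitrary. For a Hermitian matrix $W$, put

$$S_{kl}(W)=\bar y_{kl}(W_{kk}-W_{kl})+\bar y^s_{kl}W_{kk},\qquad S_k(W)=\bar y_k^sW_{kk}+\sum_lS_{kl}(W).$$

The letters $P$ and $Q$ denote the real and imaginary parts of these powers. The cost is $F(W)=\sum_kf_k(P_k(W))$, where each $f_k$ is convex and continuously differentiable. The constraints are

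$$P_k^{\min}\le P_k(W)\le P_k^{\max}\tag{1a}$$
$$Q_k^{\min}\le Q_k(W)\le Q_k^{\max}\tag{1b}$$
$$(V_k^{\min})^2\le W_{kk}\le(V_k^{\max})^2\tag{1c}$$
$$|S_{kl}(W)|^2\le(S_{kl}^{\max})^2\tag{1d}$$
$$-P_{kl}^{\max}\le P_{kl}(W)\le P_{kl}^{\max}\tag{1e}$$
$$W_{kk}+W_{ll}-2\operatorname{Re}W_{kl}\le(\Delta V_{kl}^{\max})^2.\tag{1f}$$

Loads are absorbed into the costs and limits, so a load bus has equal lower and upper limits in (1a) and (1b). We assume $0<V_k^{\min}\le V_k^{\max}<\infty$. The other limits may be infinite.

The **OPF problem** minimizes $F(W)$ subject to (1) and $W=VV^*$. Its **relaxation** requires only (1) and $W\succeq0$. Denote the optimal values by $F^{\rm opf}$ and $F^{\rm sdp}$. In the setting of [4], $F^{\rm sdp}$ equals the optimal dual value [4, Theorem 1], so we call $F^{\rm opf}-F^{\rm sdp}$ the duality gap. For a feasible $V$, define

$$\operatorname{gap}(V):=F(VV^*)-F^{\rm sdp}.$$

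This is the sum of the duality gap and the suboptimality of $V$, and hence bounds both.

Let $V$ be a KKT point of the OPF problem, with a fixed choice of multipliers. The Lagrangian $L$ is a convex function of $W$. Let the Hermitian matrix $A$ be its gradient at $VV^*$, so that $dL=\operatorname{Tr}(A\,dW)$. Stationarity in $V$ reads $AV=0$.

The *net multiplier* of a two-sided constraint is its upper multiplier minus its lower one. Let $\lambda_k$ be $f_k'$ plus the net multiplier of (1a). Let $\gamma_k$ and $\lambda_{kl}$ be the net multipliers of (1b) and (1e), and let $\sigma_{kl}$ and $\mu_{kl}=\mu_{lk}$ be the multipliers of (1d) and (1f). The complex *prices* at bus $k$ and at the $k$-end of line $(k,l)$ are

$$\nu_k:=\lambda_k+\mathrm i\gamma_k,\qquad \nu_{kl}:=\nu_k+2\sigma_{kl}S_{kl}(VV^*)+\lambda_{kl}+\mu_{kl}z_{kl}.$$

A line is *uncongested* if none of (1d)–(1f) binds on it. In that case $\nu_{kl}=\nu_k$ and $\nu_{lk}=\nu_l$. Collecting the off-diagonal terms of the gradient gives

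$$\operatorname{Tr}(AW)=\sum_kA_{kk}W_{kk}-\sum_{\mathcal L}\operatorname{Re}(c_{kl}W_{kl}),\qquad c_{kl}:=\bar\nu_{kl}\bar y_{kl}+\nu_{lk}y_{kl}.\tag2$$

Set

$$K_{kl}:=c_{kl}V_k\bar V_l,\qquad J_{kl}:=\operatorname{Im}K_{kl}=-J_{lk},\qquad\rho:=\max_k\frac{V_k^{\max}}{|V_k|}.$$

## III. Loop Gains and the Duality Gap

Fix real numbers $\theta_k$ with $V_k=|V_k|e^{\mathrm i\theta_k}$. Consider a line for which $\nu_k,\nu_l,\nu_{kl},\nu_{lk}$ have positive real parts, and let $\alpha_{kl}=\arg\nu_{kl}\in(-\pi/2,\pi/2)$. Its *effective impedance angle* and *effective line angle* are

$$\varphi_{kl}:=\arg z_{kl}-\frac{\alpha_{kl}+\alpha_{lk}}2,\qquad\vartheta_{kl}:=\theta_k-\theta_l-\frac{\alpha_{kl}-\alpha_{lk}}2.$$

*Definition 1:* Such a line is *normal* if $|\vartheta_{kl}|<\varphi_{kl}<\pi/2$. Any line with $K_{kl}$ real and nonnegative is *balanced*. The KKT point is *normal* if every line is normal or balanced.

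With real positive prices and $r_{kl},x_{kl}>0$, a line is normal exactly when $|\theta_k-\theta_l|<\arctan(x_{kl}/r_{kl})$. This is the angle condition used for trees in [8]. The differences $\theta_k-\theta_l$ are not reduced modulo $2\pi$, so they sum to zero around every cycle.

For a normal line, define

$$\tau_{kl}:=\tan\varphi_{kl},\qquad M_{kl}:=|y_{kl}V_kV_l|\,(|\nu_{kl}|+|\nu_{lk}|)\cos\varphi_{kl},\qquad\omega_{kl}:=M_{kl}\cos\vartheta_{kl},$$

$$\ell_{kl}:=\log\frac{\sin(\varphi_{kl}+\vartheta_{kl})}{\sin(\varphi_{kl}-\vartheta_{kl})}+\log\Big|\frac{\nu_{kl}}{\nu_k}\Big|-\log\Big|\frac{\nu_{lk}}{\nu_l}\Big|=-\ell_{lk}.\tag3$$

For real prices, $\tau_{kl}=x_{kl}/r_{kl}$. The first ratio in (3) is then the extra power sent per unit of extra power received as the line angle grows. The other two terms are congestion markups.

*Definition 2:* For an oriented cycle $C$ of normal lines, the *loop gain* is $\Gamma(C):=\sum_C\ell_{kl}$, and $\tau(C):=\max_C\tau_{kl}$. The cycle is *critical* if $\tau(C)|\Gamma(C)|>2\pi$.

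The bounds rest on three lemmas.

*Lemma 1:* At a KKT point, $\sum_lJ_{kl}=0$ for every bus $k$. For every Hermitian $W$, with $U_{kl}:=W_{kl}/(V_k\bar V_l)$,

$$\operatorname{Tr}(AW)=\sum_{\mathcal L}T_{kl}(U),\qquad T_{kl}(U):=\frac{U_{kk}+U_{ll}}2\operatorname{Re}K_{kl}-\operatorname{Re}(K_{kl}U_{kl}).\tag4$$

If $W$ satisfies (1), then $F(W)\ge F(VV^*)+\operatorname{Tr}(AW)$.

*Lemma 2:* On a normal line $(k,l)$, with subscripts omitted, put

$$t:=\tau\frac{|\nu_{kl}|-|\nu_{lk}|}{|\nu_{kl}|+|\nu_{lk}|},\quad u:=t+\tan\vartheta,\quad\delta:=\vartheta+\arctan t,\quad d:=\ell+\log\Big|\frac{\nu_k}{\nu_l}\Big|.$$

Then:

1. $K=Me^{\mathrm i\vartheta}(1+\mathrm it)=|K|e^{\mathrm i\delta}$ and $J=\omega u$.
2. If $J=0$, then $K>0$. If $J>0$, then $0<\delta\le u\le\tau d/2$.
3. $|K|-\operatorname{Re}K\le Ju/2$.

*Lemma 3:* For $0<\delta<\pi$ and $v,w\in\mathbf C$, let

$$g_\delta(v,w):=\frac{(|v|^2+|w|^2)\cos\delta-2\operatorname{Re}(e^{\mathrm i\delta}v\bar w)}{\sin\delta}.$$

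Suppose that $m\ge2$, that $\delta_1,\dots,\delta_m>0$ have sum at most $\pi$, and that $v_{m+1}=v_1$. Then $\sum_{j=1}^mg_{\delta_j}(v_j,v_{j+1})\ge0$. If $\sum_j\delta_j<\pi$, equality forces $v_1=\dots=v_m$.

*Proofs:* See Appendix B. □

*Theorem 1:* Let $V$ be a normal KKT point.

1. Let $\mathcal E$ be a nonempty set of normal lines that contains every critical cycle, and let $\kappa:=\max_{\mathcal E}\tau_{kl}/\min_{\mathcal E}\tau_{kl}$. For every $\psi\in\mathbf R^n$,
$$\operatorname{gap}(V)\le\rho^2\,\frac{(\kappa+1)^2}{32\kappa}\sum_{\mathcal E}\omega_{kl}\tau_{kl}^2\,(\ell_{kl}-\psi_k+\psi_l)^2.\tag5$$
2. If no cycle is critical, then $V$ is globally optimal and the duality gap is zero. If all lines are normal and every cycle has $\tau(C)|\Gamma(C)|<2\pi$, then $A\succeq0$ and $V$ spans its null space.

*Proof:* See Appendix B. □

In the last case, the real $2n\times2n$ form of $A$ has a zero eigenvalue of multiplicity two, which is the spectral property required in [4, Theorem 2]. Part 1 remains valid when that property fails and the gap is positive.

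To evaluate (5), define

$$\xi(\tau,\vartheta):=\frac\tau\vartheta\operatorname{artanh}\frac{\tan\vartheta}\tau=1+\frac{1+\tau^{-2}}3\vartheta^2+O(\vartheta^4),\qquad\xi(\tau,0):=1.\tag6$$

The power series of $\operatorname{artanh}$ shows that this function is at least one, increasing in $|\vartheta|$, and nonincreasing in $\tau$.

*Theorem 2:* Let $V$, $\mathcal E$, and $\kappa$ be as in Theorem 1, and suppose that the lines of $\mathcal E$ are uncongested. Put

$$\xi:=\max_{\mathcal E}\xi(\tau_{kl},\vartheta_{kl}),\qquad\Lambda:=\sum_{\mathcal E}M_{kl}(1-\cos\vartheta_{kl}).$$

1. The gap satisfies
$$\operatorname{gap}(V)\le\rho^2\varepsilon\Lambda,\qquad\varepsilon:=\frac{(\kappa\xi-1)^2}{4\kappa}.\tag7$$
2. We have $\operatorname{gap}(V)=0$ if every cycle $C\subseteq\mathcal E$ satisfies
$$(\kappa\xi-1)\sum_C|\vartheta_{kl}|\le2\pi.\tag8$$

*Proof:* See Appendix B. □

*Remark 1:* In Theorem 2, any of the bus constraints (1a)–(1c) may bind, and lines outside $\mathcal E$ may be congested. The bounds (5) and (7) require no enumeration of cycles, because $\mathcal E$ can be taken to be all normal lines that lie on a cycle.

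*Remark 2:* Several ingredients have known antecedents. Certifying a KKT point through $A\succeq0$ is the approach of [4], [16]. Bounding (4) one line at a time amounts to using the dual of the conic relaxation [2]. Lemma 3 is a weighted discrete Wirtinger inequality, and a related cycle condition appears for rotation averaging in [20]. The dependence on $\kappa$ comes from the usual argument for the Kantorovich inequality. Behind (7) lies the classical fact that, in a linear circuit with uniform $x/r$, the physical currents minimize the loss.

## IV. Duality Gap for Classes of Power Networks

### A. Resistive and Radial Networks

Suppose that all $y_{kl}$ and $V_k$ are real and positive, and that all prices are real. Then $K_{kl}=(\nu_{kl}+\nu_{lk})y_{kl}V_kV_l$, and no line is normal. If $\nu_{kl}+\nu_{lk}\ge0$ on every line, all lines are balanced, and Theorem 1 gives zero gap. This recovers, at KKT points, the price conditions of [4, Corollary 2 and Remark 5].

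A radial network has no cycles, so each of its normal KKT points is globally optimal with zero gap.

### B. Meshed Networks Without Binding Reactive Limits

Here the hypotheses can be stated without multipliers.

*Corollary 1:* Assume $r_{kl},x_{kl}>0$ on every line. Let $V$ be a local minimum of the OPF problem such that:

- none of (1b), (1d), (1e), (1f) binds;
- $|\theta_k-\theta_l|<\arctan(x_{kl}/r_{kl})$ on every line;
- at some bus $k_0$, (1a) does not bind and $f'_{k_0}>0$.

Then $V$ is a normal KKT point with real prices $\lambda_k>0$. Compute $\kappa,\xi,\varepsilon$ over all lines from $\tau_{kl}=x_{kl}/r_{kl}$ and $\vartheta_{kl}=\theta_k-\theta_l$. Then

$$\operatorname{gap}(V)\le\rho^2\varepsilon\sum_{\mathcal L}\frac{\lambda_k+\lambda_l}2\,\operatorname{Re}(y_{kl})\,|V_k-V_l|^2,\tag9$$

and $\operatorname{gap}(V)=0$ if every cycle satisfies (8).

*Proof:* The matrix $\partial P/\partial\theta$ has zero row sums. Its off-diagonal entries vanish except on lines, where

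$$\partial P_k/\partial\theta_l=-|y_{kl}V_kV_l|\sin(\arg z_{kl}+\theta_k-\theta_l)<0.$$

Since the graph is connected, the Perron-Frobenius theorem shows that its left null space is spanned by a positive vector.

Consider a linear relation among the gradients of $P_k$, $k\ne k_0$, and of all the $|V_k|^2$. Its angle components give a left null vector that vanishes at $k_0$ and is therefore zero. The remaining coefficients then vanish too. Thus the binding constraints have independent gradients, with coinciding limits counted as one equality, and multipliers exist.

Stationarity in the angles makes $\lambda$ a left null vector. As $\lambda_{k_0}=f'_{k_0}>0$, all prices are positive, and all lines are normal. Finally,

$$M_{kl}(1-\cos\vartheta_{kl})\le\tfrac12(\lambda_k+\lambda_l)\operatorname{Re}(y_{kl})|V_k-V_l|^2.$$

Apply Theorem 2 with $\mathcal E=\mathcal L$. ∎

The sum in (9) is the total series loss, with each line's loss valued at the mean price of its two buses.

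### C. Meshed Networks With Congestion

*Corollary 2:* Suppose that all lines are normal at a KKT point $V$ and that all prices are real. Compute $\kappa$ and $\xi$ over all lines, and let $b_{kl}:=\log(\nu_{kl}/\nu_k)-\log(\nu_{lk}/\nu_l)$. Then $\operatorname{gap}(V)=0$ if every cycle satisfies

$$(\kappa\xi-1)\sum_C|\theta_k-\theta_l|+\tau(C)\Big|\sum_Cb_{kl}\Big|\le2\pi.$$

*Proof:* Here $\vartheta_{kl}=\theta_k-\theta_l$, so estimate (13) of Appendix B applies to $\sum_C(\ell_{kl}-b_{kl})$. Hence no cycle is critical. ∎

Prices are real, for instance, when only (1a), (1c), and (1e) bind.

## V. Examples and Tightness

### A. Size of the Constants

Take the setting of Corollary 1 with all line angles at most $15^\circ$.

If $x/r=5$ on every line, then $\xi<1.025$ and $\varepsilon<1.6\times10^{-4}$, for any number of buses. The gap is zero if no cycle has more than 950 lines.

If $5\le x/r\le10$, then $\varepsilon<0.14$. The gap is zero if the absolute line angles sum to at most $340^\circ$ around every cycle.

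### B. Worst-Case Networks

Fix rational numbers $0<\tau_1\le\tau_2$, and let $0<\theta<\arctan\tau_1$. A *$\theta$-instance* is an OPF problem together with a KKT point $V$ such that:

- the costs are linear and $V_k^{\min}=V_k^{\max}=1$;
- the only other finite limits are of type (1f), and none of them binds at $V$;
- the prices are real and positive;
- the set of $x/r$ ratios is $\{\tau_1,\tau_2\}$;
- $|\theta_k-\theta_l|\le\theta$ on all lines, with equality on a line of ratio $\tau_1$.

Theorem 2 with $\mathcal E=\mathcal L$ gives $\operatorname{gap}(V)\le\varepsilon\Lambda$ for such instances, with $\kappa=\tau_2/\tau_1$ and $\xi=\xi(\tau_1,\theta)$.

*Theorem 3:* Let $0<\eta<1/2$. Each of the following holds for a sequence of values of $\theta$ tending to zero.

1. There is a planar $\theta$-instance in which $V$ is globally optimal and the duality gap is at least $(1-\eta)\varepsilon\Lambda$.
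2. Among $\theta$-instances with rational data, it is NP-hard to distinguish those in which $V$ is globally optimal from those in which $F^{\rm opf}\le F(VV^*)-(1-\eta)\varepsilon\Lambda$.
3. There is a planar $\theta$-instance in which $V$ is globally optimal, the duality gap is positive, and every cycle satisfies
$$\tau(C)|\Gamma(C)|\le(\kappa\xi-1)\sum_C|\vartheta_{kl}|\le2\pi+\eta.$$

*Proof:* See Appendix C. □

A polynomial-time lower bound on $F^{\rm opf}$ with error at most $(1-2\eta)\varepsilon\Lambda$ would separate the two cases of Part 2. Unless P = NP, no efficiently computable relaxation therefore has an asymptotically better worst-case constant on this class than the SDP relaxation.

*Remark 3:* In these instances all prices and all voltages tend to one as $\theta\to0$. Closeness to uniform prices, which is the heuristic of [4, Section IV-D], thus cannot guarantee zero gap uniformly in the size of the network.

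## VI. Conclusion

At a normal KKT point, the duality gap is controlled by the loop gains of the network. It vanishes if no cycle is critical. If the critical cycles are uncongested, it obeys the bound (7), whose constant does not depend on size or topology. That constant is asymptotically optimal for fixed voltage magnitudes and small angles.

The results do not assert that a normal KKT point exists for every load profile, and the factor $\rho^2$ is not claimed to be optimal. The bounds become weak when $\kappa$ is large, for example when a nearly lossless transformer lies on a critical cycle. By Theorem 3, some such deterioration is unavoidable in the worst case.

## Appendix

### A. Circulations and Retractions

A nonnegative flow that is conserved at every vertex is a positive combination of unit flows on directed cycles. To see this, repeatedly find a directed cycle in its support and subtract the smallest flow on that cycle.

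Let $H$ be a graph with a distinguished induced four-cycle $h_0h_1h_2h_3$. A *retraction* is a map from the vertices of $H$ to $\mathbf Z/4\mathbf Z$ that sends $h_j$ to $j$ and sends adjacent vertices to values differing by $0$ or $\pm1$. Deciding whether a retraction exists is NP-complete; this is retraction to the reflexive four-cycle [21]. Components that do not contain the four-cycle can be discarded, so $H$ may be assumed connected.

The wheel, formed by joining one new vertex to all four $h_j$, has no retraction.

### B. Proofs of the Bounds

*Proof of Lemma 1:* By (2), $A_{kl}=-\bar c_{kl}/2$ on lines. Multiplying row $k$ of $AV=0$ by $\bar V_k$ and conjugating shows that $AV=0$ is equivalent to

$$2A_{kk}|V_k|^2=\sum_lK_{kl},\qquad k\in\mathcal N.\tag{10}$$

The imaginary part gives $\sum_lJ_{kl}=0$. Substituting the real part into (2) gives (4).

If $W$ satisfies (1), the signs of the multipliers and the convexity of $L$ give

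$$F(W)\ge L(W)\ge L(VV^*)+\operatorname{Tr}\big(A(W-VV^*)\big).$$

Complementary slackness gives $L(VV^*)=F(VV^*)$, and $AV=0$ removes the last term. ∎

*Proof of Lemma 2:* Writing (2) in polar form,

$$K=|y_{kl}V_kV_l|\,e^{\mathrm i\vartheta}\big(|\nu_{kl}|e^{\mathrm i\varphi}+|\nu_{lk}|e^{-\mathrm i\varphi}\big)=Me^{\mathrm i\vartheta}(1+\mathrm it).$$

This proves Part 1. Both $t$ and $-\tan\vartheta$ lie in $(-\tau,\tau)$, and

$$2\operatorname{artanh}\frac t\tau=\log\Big|\frac{\nu_{kl}}{\nu_{lk}}\Big|,\qquad2\operatorname{artanh}\frac{\tan\vartheta}\tau=\log\frac{\sin(\varphi+\vartheta)}{\sin(\varphi-\vartheta)}.\tag{11}$$

Consequently,

$$\delta=\int_{-\tan\vartheta}^t\frac{dv}{1+v^2},\qquad u=\int_{-\tan\vartheta}^tdv,\qquad\frac{\tau d}2=\int_{-\tan\vartheta}^t\frac{dv}{1-v^2/\tau^2}.$$

Since $J$ has the sign of $u$, comparing the integrands proves Part 2.

For Part 3, the inequality of arithmetic and geometric means gives $2\sqrt{1+t^2}\le(1+t^2)\cos\vartheta+1/\cos\vartheta$. As $\operatorname{Re}K=M(\cos\vartheta-t\sin\vartheta)$, we obtain

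$$|K|-\operatorname{Re}K\le\tfrac12M\cos\vartheta\,(t+\tan\vartheta)^2=Ju/2.\qquad∎$$

*Proof of Lemma 3:* For $a,b>0$ with $a+b<\pi$, completing the square in $v'$ gives

$$g_a(v,v')+g_b(v',w)=g_{a+b}(v,w)+\frac{\big|v'\sin(a+b)-ve^{\mathrm ia}\sin b-we^{-\mathrm ib}\sin a\big|^2}{\sin a\,\sin b\,\sin(a+b)}.$$

Assume first that $\Delta:=\sum_j\delta_j<\pi$. Apply the identity for $j=2,\dots,m$, with $a=\delta_1+\dots+\delta_{j-1}$, $b=\delta_j$, and $(v,v',w)=(v_1,v_j,v_{j+1})$. The sum in the lemma becomes $g_\Delta(v_1,v_1)=0$ plus $m-1$ nonnegative terms.

Suppose that all these terms vanish. Since $e^{\mathrm ia}\sin b+e^{-\mathrm ib}\sin a=\sin(a+b)$, the equality $v_{j+1}=v_1$ implies $v_j=v_1$. Backward induction from $j=m$ shows that all $v_j$ coincide.

If $\Delta=\pi$, shrink all $\delta_j$ by a common factor and pass to the limit. ∎

*Proof of Theorem 1:* Every line with $J_{kl}\ne0$ is normal. Orient it so that $J_{kl}>0$. By Lemma 1 and Appendix A, $J$ is a sum of flows of sizes $j_C>0$ on a family of directed cycles. Put $T_C:=\sum_CT_{kl}/J_{kl}$. Then (4) becomes

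$$\operatorname{Tr}(AW)=\sum_{J_{kl}=0}T_{kl}(U)+\sum_Cj_CT_C(U).\tag{12}$$

Let $W\succeq0$, so that $U\succeq0$. There are three kinds of terms.

*Lines with $J_{kl}=0$.* These have $K_{kl}\ge0$, by Definition 1 or Lemma 2. Thus $T_{kl}(vv^*)=K_{kl}|v_k-v_l|^2/2\ge0$, and $T_{kl}(U)\ge0$ by linearity.

*Noncritical cycles.* On a cycle of the family all $d_{kl}$ are positive, and $\sum_Cd_{kl}=\Gamma(C)$ because the terms $\log|\nu_k|$ cancel. Lemma 2 gives

$$\sum_C\delta_{kl}\le\tfrac12\tau(C)\Gamma(C)\le\pi.$$

Since $K_{kl}=J_{kl}e^{\mathrm i\delta_{kl}}/\sin\delta_{kl}$, we have $T_C(vv^*)=\frac12\sum_Cg_{\delta_{kl}}(v_k,v_l)$. Lemma 3 and linearity give $T_C(U)\ge0$.

If no cycle is critical, these two cases show that $A\succeq0$, and Lemma 1 gives $\operatorname{gap}(V)=0$. Under the strict hypotheses of Part 2, let $AX=0$ and $v_k=X_k/V_k$. Every term of (12) vanishes at $U=vv^*$. By Lemmas 2 and 3, $v_k=v_l$ on every line. Hence $X$ is a multiple of $V$, which completes Part 2.

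*Critical cycles.* Let $W$ also satisfy (1). Then $|U_{kl}|\le(U_{kk}+U_{ll})/2\le\rho^2$, so Lemma 2 gives

$$T_{kl}(U)\ge-\rho^2(|K_{kl}|-\operatorname{Re}K_{kl})\ge-\rho^2J_{kl}u_{kl}/2.$$

Let $J'$ be the part of $J$ carried by the critical cycles of the family. It is a circulation supported in $\mathcal E$, and $J'_{kl}=\omega'_{kl}u_{kl}$ with $0\le\omega'_{kl}\le\omega_{kl}$. By (12) and Lemma 1,

$$\operatorname{gap}(V)\le\frac{\rho^2}2\sum_{\mathcal E}J'u=\frac{\rho^2}2\sum_{\mathcal E}\omega'u^2.$$

Put $h_{kl}=\ell_{kl}-\psi_k+\psi_l$. The quantity $h_{kl}-d_{kl}$ is a difference of bus potentials, so its sum against a circulation is zero. Hence

$$\sum\omega'uh=\sum\omega'ud\ge2\sum\omega'u^2/\tau.$$

Let $\tau_1$ and $\tau_2$ be the least and greatest values of $\tau$ on $\mathcal E$, and let $s=\tau_1+\tau_2$. Adding $s/4$ times the nonnegative quantity $\sum\omega'(uh-2u^2/\tau)$, and then maximizing each term over $u$, gives

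$$\frac12\sum\omega'u^2\le\sum\omega'\Big(\frac{suh}4-\frac{s-\tau}{2\tau}u^2\Big)\le\sum\omega'\frac{s^2\tau^2h^2}{32\,\tau(s-\tau)}.$$

Now $\tau(s-\tau)\ge\tau_1\tau_2$, $\omega'\le\omega$, and $s^2/(\tau_1\tau_2)=(\kappa+1)^2/\kappa$. This proves (5). ∎

*Proof of Theorem 2:* Keep $\tau_1,\tau_2,s$ as above, and write $\xi_{kl}=\xi(\tau_{kl},\vartheta_{kl})\in[1,\xi]$. Put $\tilde\theta_k=\theta_k-\frac12\arg\nu_k$ at the buses that meet $\mathcal E$, and $\tilde\theta_k=0$ elsewhere. Since $\mathcal E$ is uncongested, (11) shows that its lines satisfy

$$\vartheta_{kl}=\tilde\theta_k-\tilde\theta_l,\qquad\ell_{kl}=2\xi_{kl}\vartheta_{kl}/\tau_{kl}.$$

Choose $\psi=2(1+\xi)\tilde\theta/s$. Then

$$s\tau_{kl}(\ell_{kl}-\psi_k+\psi_l)=2\vartheta_{kl}\big[s\xi_{kl}-(1+\xi)\tau_{kl}\big].$$

The bracket lies between $\tau_1-\xi\tau_2$ and $\xi\tau_2-\tau_1$. Therefore (5) gives

$$\operatorname{gap}(V)\le\rho^2\frac{(\xi\tau_2-\tau_1)^2}{4\tau_1\tau_2}\sum_{\mathcal E}\frac{\omega_{kl}\vartheta_{kl}^2}2.$$

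The fraction before the sum is $\varepsilon$. The inequality $1/\cos\vartheta\ge1+\vartheta^2/2$ gives $\omega\vartheta^2/2\le M(1-\cos\vartheta)$, and (7) follows.

For a cycle $C\subseteq\mathcal E$, we have $\sum_C\vartheta_{kl}=0$ and $\xi_{kl}/\tau_{kl}\in[1/\tau_2,\xi/\tau_1]$. Subtracting the midpoint of this interval from each coefficient gives

$$\tau(C)\Big|\sum_C\frac{2\xi_{kl}\vartheta_{kl}}{\tau_{kl}}\Big|\le\tau_2\Big(\frac\xi{\tau_1}-\frac1{\tau_2}\Big)\sum_C|\vartheta_{kl}|=(\kappa\xi-1)\sum_C|\vartheta_{kl}|.\tag{13}$$

Under (8), no cycle in $\mathcal E$ is critical. Since $\mathcal E$ contains all critical cycles, Part 2 of Theorem 1 applies. ∎

### C. Tightness and NP-Hardness

We prove Theorem 3 by building a ring whose cost drops when the voltage phase winds once around it. Weak lines then allow this winding only if a given graph has a retraction, whereas the relaxation always allows it.

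Fix an integer $m\ge2$ and real numbers $0<p<1$ and $\Phi_0>\pi$. All limits below are taken as $\theta\to0$ through values for which $\cos(\theta/m)$ and $\sin(\theta/m)$ are rational.

*Step 1: One cell.* Put

$$a_1=\operatorname{artanh}\frac{\tan\theta}{\tau_1},\qquad a_2=m\operatorname{artanh}\frac{\tan(\theta/m)}{\tau_2},\qquad D=a_1-a_2.$$

Then $\tau_2D=\theta\,[\kappa\xi-\xi(\tau_2,\theta/m)]$. By (6),

$$\tau_2D\sim\chi\,\theta\,(\kappa\xi-1),\qquad\chi:=\begin{cases}1,&\kappa>1,\\1-m^{-2},&\kappa=1.\end{cases}\tag{14}$$

In particular, $D>0$ for small $\theta$. Choose $a=a_1-(p+o(1))D$ with $e^{2a/m}$ rational.

A *cell* is a path on buses $0,1,\dots,m+1$. Bus $0$ has angle $0$ and price $1$. Bus $j\ge1$ has angle $-\theta(m+1-j)/m$ and price $e^{2a(m+1-j)/m}$. Thus both ends, called *base buses*, have angle $0$ and price $1$. The first line has $x/r=\tau_1$, and the other $m$ lines have $x/r=\tau_2$.

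By Lemma 2, the arguments of $K$ on the two kinds of line are

$$\delta_1=\theta-\arctan(\tau_1\tanh a),\qquad\delta_2=\arctan\big(\tau_2\tanh(a/m)\big)-\theta/m.$$

They vanish at $a=a_1$ and $a=a_2$, respectively. The mean value theorem gives

$$\delta_1\sim p\tau_1D,\qquad m\delta_2\sim(1-p)\tau_2D.\tag{15}$$

Both are positive for small $\theta$, so the admittances can be scaled to make $J=1$ on every line of the cell. Because $J=(\lambda_k+\lambda_l)\operatorname{Re}(y)(\sin\vartheta+t\cos\vartheta)$, these admittances have rational real and imaginary parts.

Put $\Phi=\delta_1+m\delta_2$, which tends to zero. Choose a multiple $N\ge8$ of four with $N\Phi\to\Phi_0$.

*Step 2: The network.* Join $N$ cells into a *ring*, and connect consecutive base buses by *rim lines*. Take a connected graph $H$ as in Appendix A, and identify $h_0,\dots,h_3$ with four equally spaced base buses, in order. The other vertices of $H$ become buses with angle $0$ and price $1$.

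The rim lines and the edges of $H$ are *weak lines*. They have ratio $\tau_1$ and equal conductances that sum to $1/N$. The limit $\Delta V^{\max}$ is $1/(m+1)$ on ring lines, $7/N$ on rim lines, and $\sqrt2$ on the edges of $H$. The squares of these limits, which appear in (1f), are rational. Let $f_k(P)=\lambda_kP$, where $\lambda_k$ is the assigned price, and fix all magnitudes at one.

The assigned angles define a feasible $V$, at which no line limit binds for small $\theta$. The flow $J$ is one on the ring and zero elsewhere, so the imaginary part of (10) holds. The real part is met by choosing the net multipliers of the equality constraints (1c), which have no sign restriction. We therefore have a $\theta$-instance.

For every $W$ with unit diagonal,

$$F(W)-F(VV^*)=\sum_{\mathcal L}\operatorname{Re}\big(K_{kl}(1-U_{kl})\big).$$

If $W\succeq0$, the weak lines contribute between $0$ and $4/N$ in total. A ring line whose angle is changed by $\beta$ contributes

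$$\frac{\cos\delta-\cos(\delta+\beta)}{\sin\delta}.\tag{16}$$

*Step 3: If $H$ has no retraction, $V$ is optimal.* Take any feasible voltage vector, and measure its line angles in $(-\pi,\pi]$. A chord of the unit circle of length $c\le1$ subtends an angle of at most $\pi c/3$. The absolute angles therefore total at most $\pi/3$ on a cell and at most $7\pi/12$ on a quarter of the rim. Each edge of $H$ has absolute angle at most $\pi/2$.

The signed angles around a cycle sum to a multiple of $2\pi$. By these estimates, the sum is zero for a cell together with its rim line. It is also zero for a quarter of the rim together with its edge $h_jh_{j+1}$. Hence the sum around the ring equals the sum around the four-cycle, which is $0$ or $\pm2\pi$.

Suppose that it is $\pm2\pi$. After a rotation and possibly a conjugation, the voltage at $h_j$ is $\mathrm i^j$. Assign the value $j$ to each vertex of $H$ whose phase lies in $[j\pi/2,(j+1)\pi/2)$. Adjacent vertices are at most a quarter turn apart, so this map is a retraction, contrary to assumption.

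The sum is therefore zero, and so the changes $\beta$ sum to zero around the ring. For small $\theta$, every ring line has $|\delta+\beta|<\pi/2$. On this range, (16) is convex in $\beta$, with value $0$ and slope $1$ at $\beta=0$. It is thus at least $\beta$. Summing over the ring shows that the cost is at least $F(VV^*)$.

*Step 4: The winding state.* On each ring line take $\beta=-2\pi\delta/(N\Phi)$. These changes sum to $-2\pi$, so they define a vector $V'$ on the ring buses. Its value at the $j$th base bus, counted from $h_0$, is $e^{2\pi\mathrm ij/N}$. For small $\theta$, it satisfies the limits on the ring, the rim, and the four-cycle. Expanding (16) for small $\delta$, the total contribution of the ring tends to

$$\frac{\Phi_0}2\Big[\Big(1-\frac{2\pi}{\Phi_0}\Big)^2-1\Big]=-G,\qquad G:=2\pi\Big(1-\frac\pi{\Phi_0}\Big)>0.$$

Let $W$ be block diagonal, with block $V'V'^*$ on the ring buses and the identity on the remaining buses. Every edge of $H$ has $W_{kk}+W_{ll}-2\operatorname{Re}W_{kl}=2$, so $W$ is feasible for the relaxation. Thus, for every $H$,

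$$F^{\rm sdp}\le F(VV^*)-G+o(1).\tag{17}$$

If $H$ has a retraction, give each vertex with value $j$ the voltage $\mathrm i^j$. This extends $V'$ to a feasible voltage vector, so

$$F^{\rm opf}\le F(VV^*)-G+o(1).\tag{18}$$

The error terms in (17) and (18) are uniform in $H$.

*Step 5: Parts 1 and 2.* Take $p=1/2$ and $\Phi_0=2\pi$, so that $G=\pi$. Weak lines contribute nothing to $\Lambda$, and ring lines have $M=\cos(\delta-\vartheta)/\sin\delta\sim1/\delta$. By (14) and (15),

$$\Lambda\sim\frac{N\theta^2}2\Big(\frac1{\delta_1}+\frac1{m\delta_2}\Big)=\frac{N\Phi\,\theta^2}{2\,\delta_1\,m\delta_2}\sim\frac{4\pi\theta^2}{\tau_1\tau_2D^2}\sim\frac\pi{\chi^2\varepsilon}.$$

Hence $G/(\varepsilon\Lambda)\to\chi^2$. Choose $m$ so that $\chi^2>1-\eta$.

When $H$ is the wheel, the network is planar: draw the cells outside the rim and the wheel inside it. Step 3 and (17) then prove Part 1.

For Part 2, fix a sufficiently small $\theta$ and let $H$ vary. The instance is computable from $H$ in polynomial time, and neither $F(VV^*)$ nor $\varepsilon\Lambda$ depends on $H$. Step 3 and (18) reduce the retraction problem to the stated distinction.

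*Step 6: Part 3.* Let $H$ be the wheel. By Step 3 and (17), $V$ is optimal and the duality gap is positive for small $\theta$. Every cycle has $\sum_C|\vartheta_{kl}|\le2N\theta$. By (14) and (15),

$$2N\theta(\kappa\xi-1)\to\frac{2\Phi_0\tau_2}{\chi\,[p\tau_1+(1-p)\tau_2]}\le\frac{2\Phi_0}{\chi(1-p)}.$$

The right side is less than $2\pi+\eta$ when $m$ is large, $p$ is small, and $\Phi_0$ is close to $\pi$. Together with (13), this proves Part 3. ∎
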